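\documentclass[final,1p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Rough Uncertainties Suppress Microstructure in a Scalar Double-Well Problem: Threshold and Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nonconvex energies often have no minimizer, because their minimizing sequences form microstructure. We show that uncertainty can remove this obstruction. We consider a scalar energy in dimension $d\ge2$ which is a double well in one partial derivative and quadratic in the others, and tilt the wells by a stationary Gaussian field of Mat\'ern smoothness $\alpha>0$. If $\alpha<(5-d)/2$, then almost surely a minimizer exists for all admissible boundary values and lower order terms at once. This fails if $\alpha>(5-d)/2$; the critical value is left open. Below the threshold, and for convex lower order terms, a mean energy error $\Delta$ implies a mean square gradient error $O(\exp(-|\log\Delta|^\mu))$ for every $\mu<1$. In that regime, stochastic gradient descent on polynomial chaos discretizations of the convexified energy approximates the minimizer of the nonconvex energy strongly in $H^1$.
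\end{abstract}
\end{frontmatter}

\section{Introduction}
The local properties of a material are rarely known exactly and are commonly modeled by random fields. Wang and Knap~\cite{WK} proposed to compute the resulting random equilibrium by minimizing the expected energy. They justify the approach by the direct method of the calculus of variations, discretize by polynomial chaos (PC), and minimize by stochastic gradient descent (SGD). One of their reasons for a variational formulation is the modeling of microstructure. Their analysis, however, requires an energy that is convex in the gradient, while microstructure is caused by the failure of convexity~\cite{BJ,Mu}.

This article studies their framework for the standard scalar model of twinning~\cite{KM,Mu}, with a random field $\xi$ that favors one phase or the other:
\begin{equation}\label{eq:E}
E(u)=\int_D \Phi(\partial u)+\tfrac12|\nabla'u|^2+\xi(x)\,\partial u+F(x,u)\,dx .
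\end{equation}
Here $x=(x_1,x')\in\R^d$ with $d\ge2$, $\partial=\partial/\partial x_1$, and $\nabla'$ is the gradient in $x'$. The function $\Phi$ is a double well such as $(t^2-1)^2$. For $\xi=F=0$ and zero boundary values the infimum is not attained, and the gradients of minimizing sequences oscillate ever faster between the wells.

Let $\xi$ be a stationary Gaussian field of Mat\'ern smoothness $\alpha>0$, and put
\[
\alpha_c=\frac{5-d}{2}.
\]
Under the assumptions of Section~\ref{sec:model} we prove the following.
\begin{enumerate}
\item[(I)] If $\alpha<\alpha_c$, then almost surely $E$ has a minimizer. The null set does not depend on $D$, $\Phi$, $F$ or the boundary values (Theorem~\ref{thm:main}).
\item[(II)] If in addition $F$ is convex in $u$, then the mean energy error $\Delta$ of any approximation controls its mean square gradient error, at the rate $\exp(-|\log\Delta|^\mu)$ for every $\mu<1$. This applies to SGD with PC (Theorem~\ref{thm:sgd}).
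\item[(III)] If $\alpha>\alpha_c$, then almost surely there is a smooth load on the unit cube for which no minimizer exists (Theorem~\ref{thm:smooth}).
\end{enumerate}
In three dimensions the threshold is $\alpha_c=1$. Thus a field with exponential covariance ($\alpha=1/2$) removes all microstructure, however small its variance. For $d\ge5$ no field of this class does so.

Earlier work on nonconvex problems falls into three groups. The first gives structural conditions for attainment. Affine boundary data are treated in~\cite{Fr}. The existence theorems of~\cite{CP,CCG} assume that the convex envelope is affine on each component of the set where it differs from the integrand, which is false for~\eqref{eq:E}. The second group consists of variational principles, which give attainment for a Baire generic linear perturbation~\cite{EL,St}. They say nothing about a prescribed probability measure, and they give no rate. The third group computes with the convexified energy~\cite{CPl,CT}. There the stress converges strongly, and strong convergence of gradients has been obtained for stabilized schemes under a smoothness assumption on the relaxed solution~\cite{BCPP}.

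The rounding of phase coexistence by disorder is a classical theme of statistical mechanics~\cite{IM,AW}, and disorder has been proposed as the cause of tweed patterns in martensite~\cite{KKSW}. The rounding theorems concern large scales, whereas our mechanism acts at small scales. Our layers have dimension $d-1$, so the critical dimension $d=5$ agrees with the critical dimension four of elastic surfaces in a random environment~\cite{DEHP}.

The value of $\alpha_c$ is easy to predict. Where the phases mix, the relaxed equation with $F=0$ reads $-\Delta'u=\partial\xi$, and for $\alpha<\alpha_c$ this would give $\partial u$ infinite variance. The difficulty is that the mixed region is only measurable, depends on $\xi$, and might be held in place by thin inclusions of pure phase. We address this with a monotonicity formula for difference quotients. To obtain a rate, we apply it at a scale where mixing decays too slowly. Three ingredients are borrowed: subtracting a Gaussian linear response~\cite{DD}, regularizing a corrector by a mass term as in homogenization~\cite{GO}, and deducing strong convergence from extremality~\cite{Vi}.

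Section~\ref{sec:model} states the assumptions. Section~\ref{sec:direct} proves (I) together with a rate of phase separation. Section~\ref{sec:sgd} proves (II), and Section~\ref{sec:smooth} proves (III).

\section{Model problem}\label{sec:model}
Let $D\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain.

\begin{assumption}\label{as:phi}
$\Phi:\R\to[0,\infty)$ is continuous and vanishes exactly at $\pm1$. For some $p\ge2$ it satisfies $|t|^p/C-C\le\Phi(t)\le C(1+|t|^p)$. The function $\Psi=\Phi\,\one_{\{|t|\ge1\}}$ is $C^1$, and $\Psi-c\operatorname{dist}(\cdot,[-1,1])^2$ is convex for some $c>0$.
\end{assumption}

\begin{assumption}\label{as:F}
$F$ is continuous on $\bar D\times\R$ and $F(x,u)\ge-C(1+|u|)$. The derivative $f=\partial_uF$ is globally Lipschitz in $(x,u)$.
\end{assumption}

\begin{assumption}\label{as:xi}
$\xi$ is a centered stationary Gaussian field on $\R^d$ with a spectral density $S$. For some $\alpha>0$,
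\[
C^{-1}(1+|\kappa|)^{-d-2\alpha}\le S(\kappa)\le C(1+|\kappa|)^{-d-2\alpha}.
\]
\end{assumption}

These assumptions are in force throughout. They allow $\Phi=(t^2-1)^2$ and $\Phi=(|t|-1)^2/2$, and the nonconvex term $F=-\cos u$ used in the experiments of~\cite{WK}.

Let $X$ be the closure of $C_c^\infty(D)$ in the norm $\|\partial v\|_p+\|\nabla'v\|_2$. We minimize over $u_D+X$, where $u_D\in W^{1,p}(D)$. The function $\Psi$ is the convex envelope of $\Phi$. Replacing $\Phi$ by $\Psi$ in~\eqref{eq:E} gives the \emph{relaxed energy} $\bar E\le E$, which has a minimizer by the direct method. Every minimizer $u$ of $\bar E$ satisfies
\begin{equation}\label{eq:EL}
-\partial\sigma-\Delta'u=\partial\xi-f(x,u),\qquad\sigma=\Psi'(\partial u),
\end{equation}
with test functions in $X$. Comparison with $u_D$ gives
\begin{equation}\label{eq:apriori}
\|\partial u\|_p^p+\|u\|_{H^1}^2+\|\sigma\|_{p'}^{p'}\le C(1+\|\xi\|_{L^\infty(D)})^2 .
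\end{equation}

Let $T$ be the projection of $\R$ onto $[-1,1]$. We define the phase fraction $\chi=T(\partial u)$ and the elastic strain $\varrho=\partial u-\chi$, and set $\chi=1$ outside $D$. The convex function $\frac12\operatorname{dist}(t,[-1,1])^2$ has the $1$-Lipschitz derivative $t-Tt$. Hence Assumption~\ref{as:phi} implies
\begin{equation}\label{eq:breg}
\Psi(t)-\Psi(s)-\Psi'(s)(t-s)\ge c\,|(t-Tt)-(s-Ts)|^2 .
\end{equation}
Differences and moving averages are always taken in the direction $e_1$:
\[
\delta_sv(x)=v(x+se_1)-v(x),\qquad A_tv(x)=\frac1t\int_0^tv(x+se_1)\,ds .
\]
Integrals without a domain are over $\R^d$, so that $\int A_tv=\int v$. We write $\lesssim$ for an inequality up to a deterministic constant.

\section{Direct method for rough random fields}\label{sec:direct}
\subsection{Existence and rate of phase separation}
The volume in which the phases are still mixed at resolution $t$ is measured by
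\[
\Theta(t)=\int 1-(A_t\chi)^2\,dx .
\]

\begin{theorem}\label{thm:main}
Let $2\le d\le4$ and $0<\alpha<\alpha_c$. There is an event of probability one, not depending on $D,\Phi,F,u_D$, on which every minimizer $u$ of $\bar E$ satisfies $|\partial u|\ge1$ a.e.\ and minimizes $E$. Moreover, for fixed data and every $\mu\in(0,1)$ there is a random variable $Z$ with $\Ex Z<\infty$ such that every such $u$ satisfies
\begin{equation}\label{eq:rate}
\Theta(t)\le Z\exp(-|\log t|^\mu),\qquad0<t\le1 .
\end{equation}
\end{theorem}

The proof occupies the rest of this section. We fix $\mu\in(0,1)$, a ball $B$ containing the unit neighborhood of $D$, and
\[
\gamma=\tfrac14\min\{\alpha,\ \alpha_c-\alpha,\ 1\}.
\]
A number is called dyadic if it is an integer power of two.

\subsection{A concave measure of mixing}
For $0<\eps\le1$ and $|y|\le1$ define
\[
\varphi_\eps(y)=\Big(\frac{1-y^2}{1-y^2+\eps}\Big)^{1/4},\qquad
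\Pi(t,\eps)=\int\varphi_\eps(A_t\chi),
\]
and the nested zones
\[
Z_j=\{y:\ 2^{-40-2j}\eps\le1-y^2\le2^{40+2j}\eps\},\qquad j=0,1,2 .
\]
The function $\varphi_\eps$ is concave, with $-\varphi_\eps''\gtrsim\eps^{-2}$ on $Z_2$. Its fourth power is comparable to $\min\{1,(1-y^2)/\eps\}$. Also $|Z_2|\lesssim\eps$ and $\operatorname{dist}(Z_j,\R\setminus Z_{j+1})\gtrsim\eps$.

\begin{lemma}\label{lem:mix}
\emph{(a)} If $A$ is an average of translations by lengths in $[0,s]$ and $s<\ell$, then
\[
\int\varphi_\eps(A\chi)\le(1-s/\ell)^{-1}\,\Pi(\ell,\eps).
\]
\emph{(b)} Let $0<s,t\le\ell$ and $y=A_t\chi$. Then $A_{3\ell}\one_{Z_2}(y)\lesssim\varphi_\eps(A_{4\ell}\chi)^4$. Let $U$ be Lipschitz in $x_1$ and constant on each of the sets $\{y>\max Z_2\}$ and $\{y<\min Z_2\}$. If $|U|\lesssim1$ and $|\partial U|\lesssim\one_{Z_2}(y)(|\partial y|/\eps+1/t)$, then
\[
A_\ell|\delta_sU|\lesssim\min\{1,s/t\}\,\varphi_\eps(A_{4\ell}\chi)^4 .
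\]
\end{lemma}

\begin{proof}
(a) The kernel of $A_\ell$ dominates that of $(1-s/\ell)A_{\ell-s}A$. Since $\varphi_\eps$ is concave and nonnegative, $\varphi_\eps(A_\ell\chi)\ge(1-s/\ell)A_{\ell-s}\varphi_\eps(A\chi)$. Now integrate.

(b) We work on one line, with the base point at $0$. By symmetry assume $\bar\chi=A_{4\ell}\chi(0)\ge0$. The mean of $1-y$ on $[0,3\ell]$ is $O(1-\bar\chi^2)$. By Markov's inequality, the fraction of that interval on which $y\le\max Z_2$ is $O(\varphi_\eps(\bar\chi)^4)$. This proves the first claim, and the second when $s\ge t$.

For $s<t$ we have $|\delta_sU|\le sA_s|\partial U|$, so it remains to show that
\[
\int_0^{2\ell}\one_{Z_2}(y)|\partial y|\lesssim\frac\ell t\min\{1-\bar\chi^2,\ \eps\}.
\]
The first bound follows from
\begin{equation}\label{eq:dy}
t|\partial y(x)|\le(1-\chi(x))+(1-\chi(x+t)).
\end{equation}
For the second, take a closed interval of length $t$. Let $x_-\le x_+$ be its first and last points with $y\in Z_2\cap[0,1]$, if there are any. Then $[x_-,x_+]\subset[x_-,x_-+t]$ and $[x_-+t,x_++t]\subset[x_+,x_++t]$. Hence~\eqref{eq:dy} gives
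\[
\int_{x_-}^{x_+}|\partial y|\le(1-y(x_-))+(1-y(x_+))\lesssim\eps .
\]
The part $Z_2\cap[-1,0]$ is symmetric. Sum over $O(\ell/t)$ intervals.
\end{proof}

\subsection{The corrector}
Let $k$ be a large integer. We use the following powers of $k$:
\begin{equation}\label{eq:par}
H_1=k^{(1-\mu)/24},\quad L=H_1^\gamma,\quad H_0=L^{1/5},\quad\Lambda=H_0^\gamma,\quad H=k^{12/\gamma}.
\end{equation}
We shall fix a large exponent $q\ge2/\gamma$, and then a large constant $C_0$. Let $n$ be the least dyadic number above $k^{C_0}$, and put
\[
r=n2^{-k},\qquad\lambda=n^2r,\qquad\lambda_s=\max\{\lambda,ns\}.
\]
For dyadic $\eps\in[e^{-9k^\mu},1]$ define an amplitude $a$ and a mass $m$ by
\[
a=\eps/L,\qquad a^2=r^{-2(\alpha_c-\alpha)}m^{-\alpha_c}.
\]
Both $k$ and $1/a$ are of size $r^{-o(1)}$. Since $0<\alpha<\alpha_c$, it follows that
\begin{equation}\label{eq:m}
r^{-c}\le m\le r^{c-2}.
\end{equation}
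Here and below $c>0$ is independent of $k$ and may change from line to line.

Let $w$ be the stationary Gaussian field, obtained from $\xi$ by a Fourier multiplier, that solves
\begin{equation}\label{eq:w}
m(1-r^2\partial^2)w-\Delta'w=\partial\xi .
\end{equation}
The multipliers of $w$ and $\nabla w$ are bounded, so $w\in H^1_{\rm loc}$. Set
\[
\theta=\partial w,\qquad R_t=(1-r^2\partial^2)A_t\theta .
\]
We pair $R_t$ with compactly supported $U$ such that $U,\partial U\in L^2$, by one integration by parts.

For dyadic $s\le\sqrt r$, consider the frequency shell $1/s\le|\kappa_1|<2/s$. The symbol of $\delta_{-s}$ is bounded away from zero there. Thus the part of $(1-r^2\partial^2)\theta$ in this shell equals $\delta_{-s}G_s$ for a stationary Gaussian field $G_s$. We write
\begin{equation}\label{eq:shell}
R_t=R_t^{\rm low}+\sum_{s\le\sqrt r}\delta_{-s}A_tG_s,\qquad
R_t^{0}=\sum_{r/H_0\le s\le rH_0}\delta_{-s}A_tG_s .
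\end{equation}
The series converges in the above pairing, because the shell decomposition of $\theta$ converges in $L^2(B)$ almost surely.

The mixed region may be a tiny set correlated with $\xi$. We therefore need bounds on \emph{every} window, and use the norms
\[
\|G\|_{q,\ell}=\sup_B\,(A_\ell|G|^q)^{1/q}.
\]
Supremum norms of random fields are also taken over $B$.

\begin{lemma}\label{lem:gauss}
Let $G$ be a centered stationary Gaussian field of variance at most $\nu^2$. Suppose that $\Ex|G(x)-G(\tilde x)|^2\le\nu^2(K|x-\tilde x|)^{2\gamma}$ with $K\ge2$. Then
\[
\mathbb P(\|G\|_\infty>k\nu)\le K^Ce^{-ck^2}.
\]
Suppose also that the $\kappa_1$-marginal of its spectral density is at most $\nu^2\ell/N$, where $\ell\le1$ and $N\ge2$. Then for $q\ge2$ the field $\mathcal G=(A_\ell|G|^q)^{1/q}$ satisfies
\[
\mathbb P\big(\|\mathcal G-\Ex\mathcal G\|_\infty>\nu N^{-1/(2q)}\big)\le(KN)^C\exp(-cN^{1/q}).
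\]
For $q=2$, the mean $\Ex\mathcal G$ may be replaced by the standard deviation of $G$.
\end{lemma}

\begin{proof}
We use Dudley's entropy bound and Gaussian concentration~\cite{Bo}. The latter says that a seminorm bounded by $b$ on the unit ball of the Cameron--Martin space deviates from its mean by more than $\tau$ with probability at most $2e^{-\tau^2/(2b^2)}$.

On a cube of side $1/K$ the supremum of $|G|$ has mean $O(\nu)$. Concentration and a union bound give the first claim.

An element $h$ of the Cameron--Martin unit ball satisfies $|h|\le\nu$. By Plancherel and Cauchy--Schwarz, $\int_\R|h|^2dx_1\le2\pi\nu^2\ell/N$ on every line. Thus $(A_\ell|h|^q)^{1/q}\lesssim\nu N^{-1/q}$. This proves the second claim at a fixed point, and shows that $\operatorname{Var}\mathcal G\lesssim\nu^2N^{-2/q}$, which gives the last claim. For uniformity, use a grid of mesh $(KN^{1/\gamma})^{-1}$. The oscillation of $G$ on a cell has mean $O(\nu/N)$ and Gaussian tails at that scale, so a union bound finishes the proof.
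\end{proof}

\begin{lemma}\label{lem:corr}
For suitable $q$ and $C_0$ there is an event $\Omega_k$, with $\mathbb P(\Omega_k^c)\lesssim e^{-k}$, on which $\|\xi\|_{C^\gamma(B)}\le k$ and the following holds. For each dyadic $\eps\in[e^{-9k^\mu},1]$ there is a smooth function $w^\sharp$ such that, with $\tilde\theta=\theta-\partial w^\sharp$ and for all $0<t\le r$:
\begin{enumerate}
\item[(i)] $\|\tilde\theta\|_\infty\lesssim\Lambda a$;
\item[(ii)] $\|\partial\nabla'w^\sharp\|_\infty\le k^Ca\sqrt m$ and $\|A_t\partial\nabla'w^\sharp\|_{4,\lambda}\le a\sqrt m/k$;
\item[(iii)] $\|R_t^{\rm low}\|_\infty\le r^\gamma$, and for all dyadic $s\le\sqrt r$,
\[
\|A_tG_s\|_{q,\lambda_s}\lesssim a\,(1+r^2/s^2)\min\{s/r,r/s\}^{4\gamma}\min\{1,s/t\};
\]
\item[(iv)] $A_\lambda\big((A_t\tilde\theta)\,R_t^0\big)\gtrsim a^2$ on $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $\xi$ follows from Fernique's theorem. The spectral density of $\theta$ is
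\[
\kappa_1^4\,\big(m+mr^2\kappa_1^2+|\kappa'|^2\big)^{-2}S(\kappa).
\]
We use $S\lesssim|\kappa_1|^{-d-2\alpha}$ and integrate in $\kappa'$, which is possible since $d-1<4$. The $\kappa_1$-marginal is at most a constant times
\begin{equation}\label{eq:marg}
\frac{a^2}{|\kappa_1|}\,\frac{|r\kappa_1|^{2(\alpha_c-\alpha)}}{(1+r^2\kappa_1^2)^{\alpha_c}}
\le\frac{a^2}{|\kappa_1|}\min\{|r\kappa_1|,|r\kappa_1|^{-1}\}^{8\gamma}.
\end{equation}
Restricting the integration to $|\kappa'|>H\sqrt m$ gains the factor $H^{-2\gamma}(1+r^2\kappa_1^2)^\gamma$. By the lower bound on $S$ and~\eqref{eq:m}, the region
\begin{equation}\label{eq:region}
1/r\le|\kappa_1|<2/r,\qquad|\kappa'|\le\sqrt m
\end{equation}
has spectral mass $\gtrsim a^2$.

We apply Lemma~\ref{lem:gauss} on a slightly larger ball, so that short translations do no harm. Each field below is the image of $\xi$ under a multiplier bounded by a power of $1/r$, so $K$ can be taken to be such a power. We always have $N\ge n$. For the fields indexed by $s$, $K$ is a power of $1/(rs)$ and $N\ge n\max\{1,r/s\}$. Given $q$, a large $C_0$ therefore makes the sum of all failure probabilities $O(e^{-k})$.

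\emph{Proof of (iii).} By~\eqref{eq:marg}, Lemma~\ref{lem:gauss} applies to $G_s$ with $\ell=\lambda_s$, $N=\lambda_s/s$ and
\[
\nu=Ca(1+r^2/s^2)\min\{s/r,r/s\}^{4\gamma}.
\]
It applies to the stationary antiderivative $\partial^{-1}G_s$ with $s\nu$ in place of $\nu$. For $t\le s$ use Minkowski's inequality, and for $t>s$ use $A_tG_s=t^{-1}\delta_t\partial^{-1}G_s$. The low frequency part of $(1-r^2\partial^2)\theta$ has standard deviation $O(ar^{2\gamma})$, which gives the bound on $R_t^{\rm low}$.

\emph{Proof of (i) and (ii).} Let $w^c$ be the part of $w$ with $1/(Hr)\le|\kappa_1|\le H/r$ and $|\kappa'|\le H\sqrt m$. The standard deviation of $\theta-\partial w^c$ is $O(aH^{-\gamma})$. Hence
\begin{equation}\label{eq:rest}
\|\theta-\partial w^c\|_\infty\lesssim ak^{-11}.
\end{equation}
Define a box and an exceptional set by
\[
\mathcal Q=[-Hr,Hr]\times[-m^{-1/2},m^{-1/2}]^{d-1},\qquad
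\mathcal B=\{|\partial w^c|>\Lambda a\}\cup\{|w^c|>\Lambda aHr\}.
\]
Mollify $\one_{\mathcal B+\mathcal Q}$ at the scale of $\mathcal Q$. This gives a smooth $\beta$ with values in $[0,1]$, equal to one on $\mathcal B$ and to zero outside $\mathcal B+2\mathcal Q$. Put $w^\sharp=\beta w^c$. Since $|\partial\beta|\lesssim1/(Hr)$, we have $|\partial((1-\beta)w^c)|\lesssim\Lambda a$. With~\eqref{eq:rest} this proves (i). The supremum bound of Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:sharp}
|\partial w^\sharp|\lesssim ka\,\one_{\mathcal B+2\mathcal Q},\qquad
|\partial\nabla'w^\sharp|\lesssim kHa\sqrt m\,\one_{\mathcal B+2\mathcal Q}.
\end{equation}

Rescale $\mathcal Q$ to a cube of unit size. In these coordinates the fields $G=\partial w^c/a$ and $G=w^c/(aHr)$ have frequencies $O(H^2)$. Thus $G$ and $H^{-2}\nabla G$ have bounded variance. The Sobolev inequality on cubes of side $H^{-2}$, with $q>d$, yields
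\[
\one_{\mathcal B+2\mathcal Q}(x)\lesssim\Lambda^{-q}H^{2d}\sum_G\frac1{|\mathcal Q|}\int_{x+2\mathcal Q}|G|^q+|H^{-2}\nabla G|^q .
\]
Lemma~\ref{lem:gauss}, with $N=\lambda/(Hr)$, now gives $A_\lambda\one_{\mathcal B+2\mathcal Q}\lesssim\Lambda^{-q}H^{2d}$. A large $q$ makes this smaller than any prescribed power of $1/k$. So~\eqref{eq:sharp} implies (ii), and with~\eqref{eq:rest} it also gives
\begin{equation}\label{eq:close}
\|\tilde\theta-\partial w^c\|_{2,\lambda}\lesssim ak^{-11}.
\end{equation}

\emph{Proof of (iv).} By (iii), $\|R^0_t\|_{2,\lambda}\lesssim aH_0^2$. In view of~\eqref{eq:close}, we may replace $\tilde\theta$ by $\partial w^c$. The covariance of $A_t\partial w^c$ and $R^0_t$ is the integral of a nonnegative spectral density. The region~\eqref{eq:region} contributes $\gtrsim a^2$, since the modulus of the symbol of $A_t$ is at least $\sin1$ there.

Apply Lemma~\ref{lem:gauss} with exponent $2$ to $A_t\partial w^c\pm R^0_t$, and polarize. For large $C_0$, the window average of the product differs from the covariance by $O(a^2/k)$. Do this for $k^C$ equally spaced values of $t$. The remaining values follow, because the supremum bounds make the product Lipschitz in $t$ with constant $k^{C'}a^2/r$.
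\end{proof}

\subsection{A monotonicity formula}
We now work on $\Omega_k$ with $k$ large. By~\eqref{eq:apriori}, the norms of $u$ and $\sigma$ are then $O(k^2)$. Choose a smooth nondecreasing $g:\R\to[-1,0]$ with
\[
g(1)=0,\qquad\operatorname{supp}g'\subset Z_1,\qquad g'\gtrsim1/\eps\ \text{ on }Z_0,\qquad\eps|g'|+\eps^2|g''|\lesssim1 .
\]
Choose $\zeta\in C_c^\infty(D;[0,1])$ that vanishes within distance $m^{-1/4}$ of $\partial D$ and equals one beyond twice that distance, with $|\nabla^j\zeta|\lesssim m^{j/4}$ for $j=1,2$. For $0<|t|\le r$ set
\[
v=u-w+w^\sharp,\qquad z_t=\delta_tv/t,\qquad\zeta_t=\zeta(\cdot+te_1/2),\qquad\Gamma_t=\zeta_t\,g(z_t).
\]

\begin{lemma}\label{lem:mono}
With $I_t=m^{-1}\int\zeta_t\,g'(z_t)\,|A_t\partial\nabla'w^\sharp|^2$, we have
\[
\liminf_{t_0\downarrow0}\int_{t_0}^rt\,e^{-t/r}\big(\langle\Gamma_t,R_t\rangle+I_t\big)\,dt\ge-r^{2+c}.
\]
\end{lemma}

\begin{proof}
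By~\eqref{eq:EL} and~\eqref{eq:w},
\begin{equation}\label{eq:v}
-\partial\sigma-\Delta'v=m(1-r^2\partial^2)w-\Delta'w^\sharp-f(x,u).
\end{equation}
We have $\partial v=\partial u-\tilde\theta$ and $\|\tilde\theta\|_\infty=o(\eps)$. Where $\sigma>0$ we have $\partial u>1$, and hence $\partial v>\max Z_1$. The case $\sigma<0$ is symmetric. Therefore
\begin{equation}\label{eq:sign}
\sigma\,g'(z)(\partial v-z)\ge0,\qquad\sigma\,(g(\partial v)-g(z))\ge0\qquad\text{for all }z\in\R .
\end{equation}
Put $j_t=g(\partial v)-g(z_t)$ and
\[
Q(t)=\int\sigma\,(\zeta_tj_t+\zeta_{-t}j_{-t})\ge0 .
\]
Since $\sigma\in L^{p'}$ and $\partial v\in L^p$, the function $Q$ is locally absolutely continuous on $(0,r]$. Dominated convergence gives $Q(0+)=0$.

For $t>0$ we test~\eqref{eq:v} with $V=\delta_{-t}\Gamma_t=\Gamma_{-t}-\Gamma_t$. The identity $\partial z_t=\frac{d}{dt}z_t-(\partial v-z_t)/t$ gives, for either sign of $t$,
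\[
-\partial\Gamma_t=\frac d{dt}(\zeta_tj_t)+\tfrac12(\partial\zeta_t)j_t-(\partial\zeta_t)g(\partial v)+\zeta_tg'(z_t)\frac{\partial v-z_t}t .
\]
Subtract the identity at $-t$ from the one at $t$, multiply by $\sigma$ and integrate. The two last terms are nonnegative by~\eqref{eq:sign}. We also have $|\partial\zeta|^2\lesssim\sqrt m\,\zeta$, since $\zeta\ge0$, and $|\partial\zeta_t-\partial\zeta_{-t}|\lesssim t\sqrt m$. By~\eqref{eq:sign} and Young's inequality,
\[
\int\sigma\,\partial V\ge Q'(t)-Q(t)/r-Cr\sqrt m\,\|\sigma\|_1 .
\]
For the lateral term, let $\hat g$ be the primitive of $g$ that vanishes at zero. Then
\[
\int\nabla'v\cdot\nabla'V=t\int\zeta_tg'(z_t)|\nabla'z_t|^2-t\int\hat g(z_t)\Delta'\zeta_t ,
\]
and the last integral is $O(k^2\sqrt m)$.

The first term on the right of~\eqref{eq:v} contributes $tm\langle\Gamma_t,R_t\rangle$. The third contributes $O(tk^2)$, because $f(x,u)\in H^1$. The second contributes $t\int A_t\partial\nabla'w^\sharp\cdot\nabla'\Gamma_t$. By Young's inequality and Lemma~\ref{lem:corr}(ii), this is at most
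\[
t\int\zeta_tg'(z_t)|\nabla'z_t|^2+tmI_t+tk^Cm^{3/4}.
\]
Altogether,
\[
Q'-Q/r\le tm\big(\langle\Gamma_t,R_t\rangle+I_t\big)+rk^Cm^{3/4}.
\]
Multiply by $e^{-t/r}/m$ and integrate. The claim follows from $Q(r)\ge0$, $Q(0+)=0$ and~\eqref{eq:m}.
\end{proof}

\subsection{Exclusion of slow decay}
For integers $k\ge0$ define
\[
M_k=e^{k^\mu}\max_{\eps\le1\text{ dyadic}}\eps^{1/8}\,\Pi(2^{-k},\eps).
\]
Since $\Pi(t,\eps)\lesssim1$ for $t\le1$, the maximum exists and $M_k\lesssim e^{k^\mu}$.

\begin{lemma}\label{lem:record}
There is a deterministic $k_0$ such that, for $k\ge k_0$, on $\Omega_k$ we have
\[
M_k\le\max\{1,M_0,\dots,M_{k-1}\}.
\]
\end{lemma}

\begin{proof}
Suppose not. Let $\eps$ attain the maximum in $M_k$, and put $P=\Pi(2^{-k},\eps)$ and $\varphi=\varphi_\eps$. Since $M_k>1$, we have $P\ge e^{-k^\mu}$ and $\eps\ge e^{-9k^\mu}$. So Lemmas~\ref{lem:corr} and~\ref{lem:mono} apply to this $\eps$, and
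\begin{equation}\label{eq:size}
aP/L=r^{o(1)}.
\end{equation}
For $j\le k$ we have $M_j\le M_k$ and $k^\mu-j^\mu\le(k-j)k^{\mu-1}$. Hence, for dyadic $\ell\in[2^{-k},1]$ and dyadic $\eps'\le1$,
\begin{equation}\label{eq:record}
\Pi(\ell,\eps')\le(\eps/\eps')^{1/8}\,(2^k\ell)^{2k^{\mu-1}}P .
\end{equation}
In particular,
\begin{equation}\label{eq:windows}
\Pi(4\lambda,\eps)\lesssim P,\qquad\Pi(4\lambda_s,\eps)\lesssim P\max\{1,s/r\}^\gamma\quad(s\le\sqrt r).
\end{equation}
For $0<t\le r$ write $y=A_t\chi$, $\vartheta=A_t\tilde\theta$ and $b=\Lambda/L$, so that $|\vartheta|\lesssim b\eps$. We shall show that the integral in Lemma~\ref{lem:mono} is at most $-cr^2aP/L$. By~\eqref{eq:size}, this is a contradiction.

\emph{Step 1: $y$ is nearly constant on long windows.} Let $r/k\le t\le r$ and $Y=A_{2\lambda}y$. Use Lemma~\ref{lem:mix}(a) with $\ell=t$ and with $\ell=n\lambda$, together with Jensen's inequality and~\eqref{eq:record}. This gives
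\begin{equation}\label{eq:sandwich}
(1-k/n)P\le\int\varphi(y)\le\int\varphi(Y)\le(1+H_1^{-12})P ,
\end{equation}
and also $\int\varphi_{\eps'}(Y)\le2(\eps/\eps')^{1/8}P$ for dyadic $\eps'\le1$.

Where $1-Y^2<2^{-40}\eps$ we have $\varphi(Y)\le2^{-9}\varphi_{2^{-40}\eps}(Y)$. Where $1-Y^2>2^{40}\eps$, which requires $2^{40}\eps<1$, we have $\varphi(Y)\le2\varphi_{2^{40}\eps}(Y)$. Each of these sets contributes at most $P/8$ to $\int\varphi(Y)$. It follows that $|\{Y\in Z_0\}|\ge P/4$, and so
\begin{equation}\label{eq:mass}
\int g'(Y)\gtrsim P/\eps .
\end{equation}

Let $\eps\,\mathsf d(y_1,y_2)$ be the length of the part of $Z_2$ between $y_1$ and $y_2$. Then
\[
|g(y_1)-g(y_2)|+\eps|g'(y_1)-g'(y_2)|\lesssim\mathsf d(y_1,y_2)\lesssim1 .
\]
Define
\[
\mathcal D(x)=\frac1{2\lambda}\int_0^{2\lambda}\mathsf d\big(y(x+se_1),Y(x)\big)^2\,ds .
\]
Taylor's formula and the lower bound for $-\varphi''$ on $Z_2$ give $\mathcal D\lesssim\varphi(Y)-A_{2\lambda}\varphi(y)$. Thus $\int\mathcal D\lesssim H_1^{-12}P$ by~\eqref{eq:sandwich}. Markov's inequality, as in Lemma~\ref{lem:mix}(b), gives $\mathcal D\lesssim\varphi(Y)^4$. By H\"older's inequality,
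\begin{equation}\label{eq:frozen}
\int\mathcal D^{1/2}\lesssim\int\mathcal D^{1/3}\varphi(Y)^{2/3}\lesssim H_1^{-4}P .
\end{equation}

\emph{Step 2: removal of the elastic strain and the cutoff.} For $0<s\le r$ test~\eqref{eq:EL} with $\delta_{-s}(\zeta\delta_su)$. Use~\eqref{eq:breg}, the bound $\|\delta_su\|_{L^p(\operatorname{supp}\zeta)}\le s\|\partial u\|_p$, and $|\delta_s\xi|\le ks^\gamma$. We obtain
\[
\int\zeta|\delta_s\varrho|^2\lesssim\int\zeta\,\delta_s\sigma\,\delta_s\partial u\lesssim k^C(rm^{1/4}+r^\gamma)\le r^c .
\]
Let $\omega=t^{-1}\int_0^t|\delta_s\varrho|\,ds$. We claim that $|T(A_t\partial u)-y|\le2\sqrt\omega$ on $\operatorname{supp}\zeta$, and may assume $\omega<1$. If $|\varrho|\le\sqrt\omega$, then $|A_t\varrho|\le2\sqrt\omega$, which suffices. If $\varrho>\sqrt\omega$, then $A_t\varrho>0$, and $\chi=1$ except on a fraction $\sqrt\omega$ of the window. Hence $1-2\sqrt\omega\le y\le T(A_t\partial u)\le1$. The remaining case is symmetric. Consequently
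\[
\int\zeta_t\,|T(A_t\partial u)-y|\le r^c,\qquad0<t\le r .
\]

Since $|\vartheta|=o(\eps)$, we have $g(z_t)=g(T(A_t\partial u)-\vartheta)$, and likewise for $g'$. Also $g(y-\vartheta)=0$ outside the $t$-neighborhood of $D$, and the part of this neighborhood where $\zeta_t\ne1$ has volume at most $r^c$. We may therefore write
\[
\Gamma_t=U_1+bU_2+W,\qquad U_1=g(y),\qquad bU_2=g(y-\vartheta)-g(y),
\]
where
\begin{equation}\label{eq:W}
|W|\le2,\qquad\|W\|_1\le r^c,\qquad\|\partial W\|_1\le r^{-o(1)}/t .
\end{equation}
Both $U_1$ and $U_2$ satisfy the hypotheses of Lemma~\ref{lem:mix}(b), because $|\partial\vartheta|\lesssim b\eps/t$.

The same replacement in $I_t$, followed by Cauchy--Schwarz on windows of length $\lambda$, gives
\begin{equation}\label{eq:I}
I_t\lesssim r^c+\frac{a^2}{\eps k^2}\int\big(A_\lambda\one_{Z_2}(y)\big)^{1/2}\lesssim\frac{aP}{Lk^2}.
\end{equation}
Here we used Lemma~\ref{lem:corr}(ii), Lemma~\ref{lem:mix}(b), \eqref{eq:size} and~\eqref{eq:windows}.

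\emph{Step 3: bounds for single shells.} For $|U|\lesssim1$, H\"older's inequality on windows gives
\[
\Big|\int U\,\delta_{-s}A_tG_s\Big|=\Big|\int\delta_sU\,A_tG_s\Big|
\lesssim\|A_tG_s\|_{q,\lambda_s}\int\big(A_{\lambda_s}|\delta_sU|\big)^{1-1/q}.
\]
Considering $s\ge r$ and $s<r$ separately, one checks that for $t\le r$,
\[
\Big(1+\frac{r^2}{s^2}\Big)\min\Big\{\frac sr,\frac rs\Big\}^{4\gamma}\min\Big\{1,\frac st\Big\}^{2-\gamma}\max\Big\{1,\frac sr\Big\}^{\gamma}
\lesssim\min\Big\{\frac sr,\frac rs\Big\}^{2\gamma}\Big(\frac rt\Big)^{2-2\gamma}.
\]
Lemma~\ref{lem:mix}(b), Lemma~\ref{lem:corr}(iii) and~\eqref{eq:windows} therefore imply, for $i=1,2$,
\begin{equation}\label{eq:tail}
\Big|\int U_i\,\delta_{-s}A_tG_s\Big|\lesssim aP\min\{s/r,r/s\}^{2\gamma}(r/t)^{2-2\gamma}.
\end{equation}
By~\eqref{eq:W} and $1/q\le\gamma/2$, we have $\|\delta_sW\|_1^{1-1/q}\lesssim r^c\min\{1,s/t\}^{1-\gamma}$. The same computation gives $|\langle W,R_t\rangle|\lesssim r^c(r/t)^{2-2\gamma}$. The pairings of $U_i$ with $R_t^{\rm low}$ are $O(r^\gamma)$. Summing over $s$, we find
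\begin{equation}\label{eq:crude}
|\langle\Gamma_t,R_t\rangle|\lesssim aP\,(r/t)^{2-2\gamma},\qquad0<t\le r .
\end{equation}

\emph{Step 4: the main term.} Let $r/k\le t\le r$. For $r/H_1\le s\le rH_1$ we have $\lambda_s=\lambda$ and $A_\lambda|\delta_sU_1|^2\lesssim\mathcal D$. Use~\eqref{eq:frozen} for these shells and~\eqref{eq:tail} for the others. This gives
\[
|\langle U_1,R_t\rangle|\lesssim aP\,\big(H_1^{-2}+H_1^{-2\gamma}\big)(r/t)^{2-2\gamma}.
\]
By~\eqref{eq:tail} again,
\[
|\langle bU_2,R_t-R_t^0\rangle|\lesssim aP\,bH_0^{-2\gamma}(r/t)^{2-2\gamma}.
\]
For the remaining pairing, expand $bU_2=-g'(y)\vartheta+O(b^2)\one_{Z_2}(y)$. Average over windows of length $2\lambda$, and replace $g'(y)$ by $g'(Y)$ on each window. Since $\|R_t^0\|_{2,\lambda}\lesssim aH_0^2$, we obtain
\begin{align*}
\int bU_2R_t^0&\le-\int g'(Y)\,A_{2\lambda}(\vartheta R_t^0)
+CaH_0^2\int\Big(b\,\mathcal D^{1/2}+b^2\big(A_{2\lambda}\one_{Z_2}(y)\big)^{1/2}\Big)\\
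&\le-c\,aP/L+CaPH_0^2\,\big(bH_1^{-4}+b^2\big).
\end{align*}
The negative term comes from Lemma~\ref{lem:corr}(iv) and~\eqref{eq:mass}.

By~\eqref{eq:par}, each of $H_1^{-2\gamma}$, $bH_0^{-2\gamma}$, $H_0^2bH_1^{-4}$ and $H_0^2b^2$ is $o(1/L)$. With~\eqref{eq:I} we conclude that
\[
\langle\Gamma_t,R_t\rangle+I_t\le\frac{aP}L\Big(-c+o(1)\,(r/t)^{2-2\gamma}\Big),\qquad r/k\le t\le r .
\]
Now $\int_0^rt(r/t)^{2-2\gamma}dt=r^2/(2\gamma)$. By~\eqref{eq:I} and~\eqref{eq:crude}, the range $t<r/k$ contributes $O(r^2aPk^{-2\gamma})$, which is $o(r^2aP/L)$. So the integral in Lemma~\ref{lem:mono} is at most $-cr^2aP/L$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:record} and the bound $M_k\lesssim e^{k^\mu}$ give
\[
\sup_kM_k\lesssim1+\sum_ke^{k^\mu}\one_{\Omega_k^c}.
\]
The right side has finite mean. It depends on the data only through the ball $B$, so countably many balls give one null set for all data.

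We have $1-y^2\lesssim\varphi_1(y)$. For $2^{-k-2}<t\le2^{-k-1}$, Lemma~\ref{lem:mix}(a) gives $\Theta(t)\lesssim\Pi(2^{-k},1)\le M_ke^{-k^\mu}$. This proves~\eqref{eq:rate}. Letting $t\to0$ shows that $|\chi|=1$ a.e., that is, $|\partial u|\ge1$ a.e. Hence $E(u)=\bar E(u)=\min\bar E\le\inf E$.
\end{proof}

\section{Stochastic gradient descent for the nonconvex problem}\label{sec:sgd}
In this section the data $D,\Phi,F,u_D$ are deterministic, and $F$ is convex in $u$.

\subsection{From energy error to gradient error}
Let $u$ minimize $\bar E$. For $v\in u_D+X$ write $\partial v=\chi_v+\varrho_v$ with $\chi_v=T(\partial v)$. By~\eqref{eq:EL}, \eqref{eq:breg} and the Poincar\'e inequality in $x'$,
\begin{equation}\label{eq:growth}
\|v-u\|_2^2+\|\nabla'(v-u)\|_2^2+\|\varrho_v-\varrho\|_2^2\lesssim\bar E(v)-\bar E(u).
\end{equation}
Thus $u$ is unique. With~\eqref{eq:apriori}, it also follows that $u$ depends continuously on $\xi$ as an element of $L^2(D)$, so it is measurable. The phase fraction is absent from~\eqref{eq:growth}. It is controlled through $\Theta$.

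\begin{lemma}\label{lem:error}
Suppose that $|\partial u|\ge1$ a.e., and let $\Delta_v=\bar E(v)-\bar E(u)$. Then
\[
\|\nabla(v-u)\|_2^2\lesssim\Delta_v+\Delta_v^{1/2}/t+\Theta(t),\qquad0<t\le1 .
\]
\end{lemma}

\begin{proof}
Let $\psi=\chi-\chi_v$, extended by zero outside $D$. Since $|\chi|=1\ge|\chi_v|$, we have $\psi^2\le2\chi\psi$. The variance of $\chi$ on a window of length $t$ is $1-(A_t\chi)^2$. Therefore
\[
\tfrac12\|\psi\|_2^2\le\int A_t(\chi\psi)\le\|A_t\psi\|_1+\Theta(t)^{1/2}\|\psi\|_2 .
\]
Since $\psi=\partial(u-v)-(\varrho-\varrho_v)$, \eqref{eq:growth} gives $\|A_t\psi\|_1\lesssim\Delta_v^{1/2}/t$. This bounds $\|\psi\|_2^2$, and~\eqref{eq:growth} bounds the other parts of the gradient.
\end{proof}

\subsection{Convergence of stochastic gradient descent}
We use the discretization of~\cite{WK}. Let $V_M\subset X$ be nested finite dimensional spaces with dense union. Let $S_N$ be nested finite dimensional spaces of polynomials in the Karhunen--Lo\`eve variables of $\xi|_D$, whose union contains all such polynomials. Write the elements of $u_D+V_M\otimes S_N$ as $u_{\mathbf c}$, where $\mathbf c$ is the coefficient vector, and set
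\[
J(\mathbf c)=\Ex\bar E(u_{\mathbf c}),\qquad\Delta_{M,N}=\min J-\Ex\bar E(u).
\]
The function $J$ is convex and coercive. Let $\mathcal K$ be a centered ball of radius $R_*$ that contains a minimizer of $J$. Let $G_*^2$ bound $\Ex|\nabla_{\mathbf c}\bar E(u_{\mathbf c})|^2$ on $\mathcal K$; this quantity is finite because all Gaussian moments are. Starting from $\mathbf c_1=0$, perform $n$ steps of projected SGD and average:
\begin{equation}\label{eq:sgd}
\mathbf c_{i+1}=\operatorname{proj}_{\mathcal K}\Big(\mathbf c_i-\frac{R_*}{G_*\sqrt n}\nabla_{\mathbf c}\bar E(u_{\mathbf c_i})\Big),\qquad
\bar{\mathbf c}_n=\frac1n\sum_{i=1}^n\mathbf c_i .
\end{equation}
Each gradient is evaluated at an independent realization of $\xi$.

\begin{theorem}\label{thm:sgd}
Let $2\le d\le4$ and $0<\alpha<\alpha_c$, and let $F$ be convex in $u$. Then $u$ is the unique minimizer of the expected nonconvex energy $\Ex E$. For each $\mu\in(0,1)$ there is $C_\mu$ such that every random $v\in u_D+X$ with $\Ex\{\bar E(v)-E(u)\}\le\Delta\le1$ satisfies
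\begin{equation}\label{eq:final}
\Ex\|\nabla(v-u)\|_2^2\le C_\mu\exp(-|\log\Delta|^\mu).
\end{equation}
In particular, \eqref{eq:final} holds for the output $v=u_{\bar{\mathbf c}_n}$ of~\eqref{eq:sgd} with
\[
\Delta=\Delta_{M,N}+R_*G_*/\sqrt n ,
\]
provided this is at most one. Moreover $\Delta_{M,N}\to0$ as $M,N\to\infty$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives $E(u)=\bar E(u)$ almost surely. With $\bar E\le E$ and~\eqref{eq:growth}, this proves the first claim. Take expectations in Lemma~\ref{lem:error} with $t=\Delta^{1/4}$, and use~\eqref{eq:rate} with an exponent in $(\mu,1)$. This gives~\eqref{eq:final}.

The standard estimate for averaged projected SGD on a convex function is $\Ex J(\bar{\mathbf c}_n)-\min J\le R_*G_*/\sqrt n$; see~\cite[Section~2.2]{NJLS}. Finally, $u-u_D\in L^p(\mathbb P;X)$ by~\eqref{eq:apriori}. The union of the spaces $V_M\otimes S_N$ is dense there and $\Ex\bar E$ is continuous, so $\Delta_{M,N}\to0$.
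\end{proof}

\begin{remark}
We add three comments on this result.
\begin{enumerate}
\item Since $\bar E\le E$, every minimizing sequence of $\Ex E$ converges strongly in mean square. The conclusion of the direct method thus holds although $E$ is not weakly lower semicontinuous.
\item The constant $C_\mu$ is independent of the discretization, while $R_*$ and $G_*$ depend on it. No rate for $\Delta_{M,N}$ is claimed.
\item Theorem~\ref{thm:main} uses infinitely many random variables and is not asserted for a truncated field. Estimate~\eqref{eq:final} still applies to approximations computed with one, provided their energy error is measured with the full field.
\end{enumerate}
\end{remark}

\section{Model problem with a smooth random field}\label{sec:smooth}
The following example shows that the threshold cannot be raised.

\begin{theorem}\label{thm:smooth}
Let $d\ge2$, $\alpha>\max\{\alpha_c,0\}$, $D=(0,1)^d$ and $u_D=0$.
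\begin{enumerate}
\item[(a)] Almost surely there is $h\in C^\infty(\bar D)$ such that $E$ has no minimizer for $F=h(x)u$.
\item[(b)] For $F=0$, with positive probability $E$ has no minimizer. The expected energy $\Ex E$ has no minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
For small $\tau>0$,
\[
\int(1+|\kappa|)^{4+2\tau}(1+|\kappa'|^2)^{-2}S(\kappa)\,d\kappa<\infty .
\]
Indeed, the shell $|\kappa|\approx K$ contributes $O(K^{5-d-2\alpha+2\tau}(\log K+K^{d-5}))$. By Kolmogorov's criterion, the stationary solution $w_*$ of $(1-\Delta')w_*=\partial\xi$ has $C^1$ paths.

We arrange that
\[
\partial\xi-h=(1-\Delta')w_0,\qquad\|w_0\|_{C^1(\bar D)}\le\eta,
\]
with $\eta$ a small constant. For (a), subtract from $w_*$ a smooth $C^1$-approximation $\tilde w$ and put $h=(1-\Delta')\tilde w$. For (b), take $h=0$ and $w_0=w_*$. The bound then holds with positive probability, because a centered Gaussian measure on a separable Banach space charges every centered ball.

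On each cross-section $\{x_1\}\times(0,1)^{d-1}$ solve $-\Delta'w_1=w_0$ with boundary values $-w_0$. Then $w=w_0+w_1$ solves $-\Delta'w=\partial\xi-h$ and vanishes on the lateral boundary. Apply the maximum principle to $w_1$ and to its differences in $x_1$. For small $\eta$ this gives $|w|\le1/16$ and $|\partial w|\le1/4$. The energy estimate on cross-sections gives $w\in H^1(D)$. Put
\[
u^\pm=w\pm\tfrac14\big(|x_1-\tfrac12|-\tfrac14\big)_+ .
\]
These functions satisfy $|\partial u^\pm|\le1/2$, so they solve~\eqref{eq:EL} with $\sigma=0$. Also $u^-\le0\le u^+$ on $\partial D$.

Let $u$ be the minimizer of $\bar E$. The function $(u-u^+)_+$ has zero trace, and it lies in $X$ by dilation and mollification. Testing the difference of the equations with it gives $\nabla'(u-u^+)_+=0$, so $u\le u^+$. Likewise $u\ge u^-$. Hence $u=w$ on the slab $1/4<x_1<3/4$. There $\Phi(\partial u)>0=\Psi(\partial u)$, and so $E(u)>\bar E(u)$.

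By the scalar relaxation theorem~\cite[Chapter~9]{Da}, each $v\in C_c^\infty(D)$ is the weak $H^1$ limit of functions $v_j\in W_0^{1,p}(D)$ with $E(v_j)\to\bar E(v)$. By density, $\inf E=\min\bar E$. A minimizer of $E$ would therefore minimize $\bar E$ and equal $u$, which is impossible.

Finally, $E$ is continuous on the separable space $X$, so near minimizers can be chosen measurably from a countable dense set. Hence $\inf\Ex E=\Ex\inf E$. A minimizer of $\Ex E$ would then minimize $E$ almost surely, which we have excluded for $F=0$.
\end{proof}

\section*{Summary and Conclusion}
For the scalar double-well energy~\eqref{eq:E}, the smoothness of the Gaussian field decides whether microstructure can form. Below $\alpha_c=(5-d)/2$, minimizers exist almost surely for all admissible data. If the lower order term is convex, the variational approach of Wang and Knap, applied to the convexified energy, approximates them in the $H^1$ norm with an explicit error bound. Above $\alpha_c$, minimizers can fail to exist.

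Three questions remain open here. We have not decided the case $\alpha=\alpha_c$. Our rate is faster than every power of the logarithm but is not algebraic. Finally, the monotonicity formula uses a single lamination direction, so it does not cover elasticity models with two families of twins.

\end{document}
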